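# Exact Directed Densest Subgraph in Almost-Linear Time on Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of computing exactly the Kannan–Vinay density of an unweighted directed graph with $n$ vertices and $m$ edges. Charikar solved it with $O(n^2)$ linear programs. With modern flow algorithms, this approach takes $n^2m^{1+o(1)}$ time. We give a randomized algorithm that runs in time $n^{2+o(1)}(n^2/m)^{O(1)}$, which is almost linear whenever $m\ge n^{2-o(1)}$. We also give a randomized algorithm that takes at most $n^{8/3+o(1)}$ time on every unweighted graph. Both return an optimal solution with high probability.

## 1 Introduction

Kannan and Vinay [9] proposed a measure of how densely one set of vertices in a directed graph points to another. Charikar [4] showed that the densest pair of sets can be found in polynomial time, by solving one linear program for each possible ratio of their sizes. Khuller and Saha [13] replaced the linear programs by flow computations. Ma et al. [15] added core decompositions and divide and conquer over the ratio, and Zhou, Liang and Fang [20] obtained further practical speedups. The best published worst-case bound that we know of still involves $O(n^2)$ ratios. With almost-linear maximum flow [2, 5] it is $n^2m^{1+o(1)}$, which is $n^{4+o(1)}$ on dense graphs.

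Approximation is much cheaper. A $(1+\epsilon)$-approximation takes near-linear time [19], and even sublinear time on dense graphs [17]. These bounds depend polynomially on $1/\epsilon$, while distinct densities can be inverse-polynomially close. We show that on dense graphs the exact problem costs hardly more than reading the input.

### 1.1 Definitions and Notation

Let $G$ be an unweighted directed graph with $n$ vertices and $m$ edges, without parallel edges or isolated vertices. Take two copies $L,R$ of its vertex set, and represent each edge $ij$ by an undirected edge between $i\in L$ and $j\in R$. For $X\subseteq L\cup R$, let $s(X)=|X\cap L|$ and $t(X)=|X\cap R|$, and let $e(X)$ be the number of edges inside $X$.

**Definition 1.** *The density of a set $X$ that meets both $L$ and $R$ is $e(X)/\sqrt{s(X)t(X)}$. The maximum density is denoted by $d=d(G)$.*

We fix a set $X^*$ of density $d$. A set of nodes in a digraph is *closed* if no arc leaves it. A *chain* is a sequence of nodes, listed from high to low, each of which reaches the next. An *antichain* is a set of nodes none of which reaches another, and the *width* is the largest size of an antichain. We assume that $n$ is large, and "whp" means with probability $1-O(n^{-10})$.

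We use two published algorithms. Maximum flow with polynomially bounded integer capacities takes deterministic almost-linear time [2]. An acyclic digraph can be partitioned into as many chains as its width, using one maximum flow and near-linear additional time [3].

Our main result, Theorem 2, finds a densest set in time $n^{2+o(1)}(n^2/m)^{O(1)}$. The exponent of $n^2/m$ is a large absolute constant, so this bound is intended for dense graphs. We first prove Theorem 1, which gives time $n^{o(1)}\min\{mn,\ n^{7/3}+nm^{5/6}\}$ at every density and supplies the last stage of the main algorithm. Both algorithms are Monte Carlo.

Several ingredients come from earlier work:

- The flow network is in the style of Goldberg [7], and the description of cuts by closed sets follows Picard and Queyranne [18].
- Cores and the recursive subdivision of ratios appear in [15].
- Our arc sampling adapts random contraction [12] and the sampling lemma of [10]. Karger and Levine [11] sample residual graphs for a different purpose.
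- Lemma 11 uses the fingerprint idea of Kleitman and Winston [14].
- Lemma 7 is a discriminant-counting argument of a kind standard in metric number theory (see [1]).

## 2 Flow Formulation for $d(G)$

Let $\gamma=n^{-5}/8$. Densities are at most $n$, and their squares have denominators at most $n^2$, so distinct densities differ by at least $4\gamma$. By binary search over multiples of $\gamma$, it suffices to design the following test for a given $D\in[m/n,n]$. The test may report only sets of density greater than $D$. If $d\ge D+\gamma$, it must report one with probability at least $1/2$. Truncation and $O(\log n)$ repetitions turn an expected time bound for the test into a worst-case bound with high success probability. In correctness arguments we assume $d\ge D+\gamma$.

Given $a>0$, put $b=D^2/(4a)$. Let $w(u)=a$ for $u\in L$ and $w(u)=b$ for $u\in R$. Define the *slack*, *imbalance* and *margin* by
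$$\sigma(X)=w(X)-e(X),\qquad p(X)=a\,s(X)-b\,t(X),\qquad \mu_X(u)=w(u)-\deg_X(u),$$
where $\deg_X(u)$ counts the neighbors of $u$ in $X$. Since $w(X)\ge D\sqrt{s(X)t(X)}$, any set of negative slack may be reported.

Let $w^\circ$ equal $a^\circ=\frac d2\sqrt{t(X^*)/s(X^*)}$ on $L$ and $d^2/(4a^\circ)$ on $R$. The function $w^\circ(X)-e(X)$ is nonnegative and vanishes at $X^*$. Hence
$$\deg_{X^*}(u)\ge w^\circ(u)\ \text{ for }u\in X^*,\qquad \deg_{X^*}(u)\le w^\circ(u)\ \text{ for }u\notin X^*.\tag{1}$$
Put $a^*=(D/d)a^\circ$.

**Cores.** We try the $O(\log n)$ powers of two $a_0$ for which $a^*\in[a_0,2a_0]$ is possible. Let $b_0=D^2/(8a_0)$. Repeatedly delete vertices of $L$ with degree below $a_0$ and vertices of $R$ with degree below $b_0$. For the correct $a_0$, the set $X^*$ survives by (1). Let $V$ be the remaining vertex set, let $M=e(V)$, and put
$$k=n^2/M\ge1 .$$
We discard an empty core and report a core of density greater than $D$.

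Otherwise $a_0s(V)\le M$, $b_0t(V)\le M$ and $M^2\le D^2s(V)t(V)$. These give $M\le8a_0s(V)$ and $M\le 8b_0t(V)$. Thus, for all $a\in[a_0,2a_0]$,
$$w(V)\le4M,\qquad \max\{1/8,\ M/(8n)\}\le a_0,b_0\le n.\tag{2}$$

**Windows.** We bisect $[a_0,2a_0]$ recursively. Level $i$ has $1/\delta$ intervals, called *windows*, where $\delta=2^{-i}$. At this level put
$$\tau=4M\delta^2 .$$
The last level is the first one with $n\delta^2<\gamma$. Each window independently picks its value of $a$ from $1/\delta$ equally spaced points in it. We fix a nested sequence of windows containing $a^*$ and call them *critical*.

**Instances.** Each window receives an instance from its parent. An instance has *nodes*, which are possibly empty sets partitioning $V$, and *hard arcs* between nodes. A special node $\bot$ has a hard arc to every other node. A set of nodes is *admissible* if it is closed and omits $\bot$. We evaluate $\sigma$ and $\mu$ on the vertices that it contains.

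An edge may be *assigned* to the node containing one of its ends, provided that this node reaches the node containing the other end. Unassigned edges are *soft*. A node stores only its vertex counts and its number of assigned edges. The *size* of an instance counts nodes, hard arcs, and pairs of nodes joined by soft edges. Initially the nodes are the single vertices and an empty $\bot$, and all edges are soft.

**Lemma 1.** *One maximum flow computation, on a network of size linear in that of the instance, finds either an admissible set of negative slack or capacities $c(u,v)\ge0$ such that*
$$\sigma(X)=c(X,\bar X)\quad\text{for every admissible }X.\tag{3}$$

*Proof.* Each edge supplies one unit of flow. The unit enters at the node to which the edge is assigned, or at either end if the edge is soft. Hard arcs have infinite capacity. Each node $u$ has an additional arc of capacity $w(u)$ to the sink $\bot$. The minimum cut has value $M+\min\sigma(X)$, where the minimum is over admissible $X$.

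If all $M$ units are routed, let $c(u,v)$ be the sum of three terms: the flow that enters at $u$ from soft edges between $u$ and $v$; the flow on the hard arc $v\to u$; and, if $v=\bot$, the unused part of $w(u)$. Flow conservation on $X$ gives (3). The capacities have a polynomially bounded common denominator. ∎

Every window starts by applying Lemma 1. If it reports nothing, it simplifies the instance and passes the result to its two children. We must keep the instances small while keeping $X^*$ admissible in the critical windows.

**Lemma 2.** *Suppose that $X^*$ is admissible in a critical window and nothing is reported. Then $d\le D(1+\delta^2)$, $\sigma(X^*)\le\tau$, and*
$$\sigma(X)+\tau\ \ge\ p(X)^2/(8M)\quad\text{for every }X\subseteq V.\tag{4}$$

*Proof.* Let $\theta=\ln(a/a^*)$, so that $|\theta|\le\delta$ and $\cosh\theta\le1+\delta^2$. The first two claims follow from
$$0\le\sigma(X^*)=(D\cosh\theta-d)\sqrt{s(X^*)t(X^*)}.$$
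For any nonempty $X$ we have $D^2st=w^2-p^2$. Therefore
$$e\le(1+\delta^2)\sqrt{w^2-p^2}\le w-p^2/(2w)+\delta^2w,$$
and (4) follows from (2). ∎

In particular, the test succeeds if $X^*$ is still admissible at the last level. Whenever we analyze a critical window, we assume the hypothesis of Lemma 2. We need two consequences of (4).

**Lemma 3.** *Let $x\ge\sqrt\tau$ and $\sigma(Y)\le x^2$. Then only $O(kx)$ vertices satisfy $|\mu_Y(u)|\le x$.*

*Proof.* Take $r$ such vertices on the same side, either all inside $Y$ or all outside it. Changing their membership changes $\sigma$ by at most $rx$, and changes $p$ by at least $rM/(8n)$. By (4), $r^2=O(k)(x^2+rx)$. ∎

**Lemma 4.** *Let $X_0,A_1,\dots,A_r$ be disjoint vertex sets with all $|A_i|\ge\ell\ge1$. Suppose that $X_0$ together with any subfamily of the $A_i$ has slack at most $\zeta$, where $\zeta\ge\tau$. Then $r=O\big((k+\sqrt{k\zeta}/\ell)\log n\big)$.*

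*Proof.* For disjoint $A',A''$ outside $X_0$, the number of edges between them is
$$\sigma(X_0\cup A')+\sigma(X_0\cup A'')-\sigma(X_0)-\sigma(X_0\cup A'\cup A'').\tag{5}$$
Choose $r'=\Omega(r/\log n)$ of the sets with sizes in $[\ell',2\ell')$ for some $\ell'\ge\ell$, and let $A$ be their union. Some division of these sets into two groups separates half of the edges running between them. By (4) and (5), there are $O(\zeta)$ such edges. Hence $e(A)=O(r'\ell'^2+\zeta)$.

Now apply (5) to $A\cap L$ and $A\cap R$. Both $X_0\cup(A\cap L)$ and $X_0\cup(A\cap R)$ have slack $O(r'\ell'^2+\zeta)$. Their imbalances differ by $w(A)\ge r'\ell'M/(8n)$. So (4) gives $(r'\ell')^2=O(k)(r'\ell'^2+\zeta)$. ∎

## 3 Exact Algorithm for General Graphs

By (3), the set $X^*$ cuts capacity at most $\tau$. A sparse random set of arcs can therefore be made hard without losing it. Let $\eta=\tau\log^2n$. After applying Lemma 1, a window performs the following steps.

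1. Make each pair $(u,v)$ a hard arc, independently with probability $\min\{1,c(u,v)/\eta\}$. Contract strongly connected components, adding up capacities.
2. Compute a minimum partition into chains. Discard the window if only $\bot$ remains, or if there are more than $C k(1+\eta)\log^3n$ chains. Here $C$ is a large constant.
3. Call $(u,v)$ a *candidate* if a soft edge joins $u$ and $v$ and $c(u,v)\ge1/2$. A candidate $(u',v')$ *supports* $(u,v)$ if $u'$ is at or below $u$ on the chain of $u$, and $v'$ is at or above $v$ on the chain of $v$. Make each candidate with more than $2\tau$ supporters hard, and assign its soft edges to its tail.
4. Contract again, and assign the edges inside each node to it. Join consecutive nodes of each chain by hard arcs. Of the arcs from a node other than $\bot$ to any one chain, keep only the one with the highest head.

Step 4 does not change which vertex sets are admissible. Step 3 is planar dominance counting. A window therefore takes almost-linear time in the size of its input.

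**Lemma 5.** *With probability $1-O(1/\log^2n)$, a critical window is not discarded and $X^*$ remains admissible.*

*Proof.* Step 1 picks an arc leaving $X^*$ with probability at most $\tau/\eta$. If a candidate leaves $X^*$, then so do all its supporters. Since $c(X^*,\bar X^*)\le\tau$, Step 3 is safe.

Let $\omega$ be the width of the input. There are $n^{O(\omega)}$ admissible sets, and a set $X$ survives Step 1 with probability at most $e^{-\sigma(X)/\eta}$. So whp all survivors have slack $O(\eta\omega\log n)$.

Apply Lemma 4 to the nodes of an antichain, with $X_0$ consisting of the other nodes that they reach. The new width is
$$O\big((k+\sqrt{k\eta\omega\log n})\log n\big).$$
We have $\omega\le Ck(1+4\eta)\log^3n$, also at the root, where $k\tau=4n^2$. For large $C$, the new width is within the limit of Step 2. ∎

**Lemma 6.** *If Step 2 has $N$ nodes and $\omega$ chains, then the output has size $O(N\omega\lceil\sqrt\tau\rceil)$. If $\tau<1/2$, it has no soft edges.*

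*Proof.* There are $O(N\omega)$ hard arcs. Every soft edge gives a candidate in at least one direction, so it suffices to count the candidates that are not made hard.

The candidates from chain $P$ to chain $P'$ are distinct cells of a $|P|\times|P'|$ grid. Tile the grid by squares of side $q=\lceil\sqrt\tau\rceil$. Group the squares into diagonals, along which every candidate in an earlier square supports every candidate in a later one. On a diagonal, consider the last square containing a remaining candidate. It holds at most $q^2$ candidates, and the earlier squares hold at most $2\tau$ in total. Thus $O(q(|P|+|P'|))$ candidates remain; this bound is trivial when $|P|+|P'|<q$. Summing over pairs of chains gives the first claim.

The second claim holds because each candidate supports itself. ∎

The levels with $\tau<1/2$ have many windows, but most of them have very few nodes. The reason is arithmetic. Write $\|x\|$ for the distance from $x$ to the nearest integer.

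**Lemma 7.** *Let $1\le j\le2n$ and $\epsilon\ge n^{-O(1)}$. Consider the values $a\in[a_0,2a_0]$ for which $\|as+bt\|\le\epsilon$ for some integers $s,t\ge0$ with $j\le s+t<2j$. They form at most an $n^{o(1)}j\sqrt\epsilon$ fraction of the interval.*

*Proof.* Assume $j\sqrt\epsilon\le1/8$. Fix $s,t$, and view $f=as+bt$ as a function of $\ln a$. Put $F=a_0s+b_0t\ge1/8$ and $f_0=D\sqrt{st}$. Then $F\le f\le2F$ and $f'^2=f^2-f_0^2\ge F(f-f_0)$. Integrating over the at most two monotone branches shows that, for an integer $z$, the set where $|f-z|\le\epsilon$ has measure
$$O\Big(\epsilon\big/\sqrt{F\max\{\epsilon,|z-f_0|\}}\Big).\tag{6}$$
Only $z\in[F/2,3F]$ matter. Those with $|z-f_0|\ge1/32$ contribute $O(\epsilon)$ for each pair $(s,t)$, and $O(j^2\epsilon)$ in total.

For the other triples $(s,t,z)$ we have $f_0\ge F/4$. Since $f_0^2=8(a_0s)(b_0t)$, both $a_0s$ and $b_0t$ are at least $F/128$. Hence $F=\Theta(\Phi)$ for $\Phi=j\min\{a_0,b_0\}$, and $\Phi=O(Dj)$.

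We count these triples subject to $|z-f_0|\le x\le1/32$. There are $O(j^2)$ of them, since $(s,t)$ determines $z$. Also, each of the $O(\Phi)$ values of $z$ confines $st$ to an interval of length $O(x\Phi/D^2)$, and each product has $n^{o(1)}$ factorizations [8]. The count is therefore at most
$$n^{o(1)}\big(\min\{j^2,\Phi\}+xj^2\big)\le n^{o(1)}\big(j\sqrt\Phi+xj^2\big).$$
Summing (6) over dyadic $x\ge\epsilon$ gives $n^{o(1)}(j\sqrt\epsilon+j^2\epsilon)$. ∎

**Lemma 8.** *Suppose that Steps 1–4 are used at all levels with $\tau<1/2$, with or without the limit on chains, and that no node other than $\bot$ is empty. Then each of these levels outputs $n^{1+o(1)}\sqrt M$ nodes in expectation.*

*Proof.* We count nodes other than $\bot$. The first such level has $O(\sqrt M)$ windows, so the claim holds there. At later levels the inputs have no soft edges, and every pair selected in Step 1 is contracted.

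Consider an input with $N$ nodes, and reveal the choices of Step 1 one pair at a time. A pair whose ends are still separate merges them with probability $\min\{1,c/\eta\}$, and there are at most $N$ merges. So the expected capacity remaining between different nodes is at most $N\eta$. In expectation, at most $N/8$ output nodes meet capacity greater than $16\eta$.

For any other output node $v$, flow conservation shows that $w(v)$ is within $16\eta$ of the number of edges assigned to $v$. A window has at most $2n/j$ nodes with between $j$ and $2j$ vertices. Between adjacent possible choices of $a$, the value $w(v)$ changes by at most $\tau$. We may therefore apply Lemma 7 with $\epsilon=17\eta$. Summing over dyadic $j$, the expected number of these nodes in the whole level is at most
$$\delta^{-1}\sum_j\frac{2n}{j}\,n^{o(1)}j\sqrt\eta=n^{1+o(1)}\sqrt M .$$
Each instance has two children. The expected totals thus satisfy $N_{i+1}\le N_i/4+n^{1+o(1)}\sqrt M$. ∎

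**Running Time.** By Lemma 6, an output at a level with $\tau\ge1/2$ has size $\tilde O(nk\tau^{3/2})$. Every output also has size $O(M\log n)$, since each level adds only $O(M)$ arcs that survive contraction. Such a level has $O(\sqrt{M/\tau})$ windows. Using $\min\{x,y\}\le x^{2/3}y^{1/3}$, its total size is
$$\tilde O\big(\min\{M,nk\tau^{3/2}\}\sqrt{M/\tau}\big)=\tilde O\big(\min\{M^{3/2},nM^{5/6}\}\big).$$

When $\tau<1/2$, an output with $N$ nodes has size $\tilde O(\min\{Nk,N^2,M\})$, which is $\tilde O(N\min\{k,\sqrt M\})$. By Lemma 8, the expected total size of the level is
$$n^{1+o(1)}\min\{n^2/\sqrt M,\ M\}\le n^{o(1)}\min\{n^{7/3},\ nM\}.$$
There are $O(\log n)$ levels. These bounds and Lemma 5 prove the first theorem.

**Theorem 1.** *A densest set of an unweighted directed graph can be found with high probability in time $n^{o(1)}\min\{mn,\ n^{7/3}+nm^{5/6}\}$, which is at most $n^{8/3+o(1)}$.*

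## 4 Exact Algorithm for Dense Graphs

### 4.1 Intuition behind the algorithm

Suppose that $k$ is constant. A level has about $n/\sqrt\tau$ windows, so we can afford instances of size about $n\sqrt\tau$. Sampling arcs at rate $1/\tau$ gives too few implications for this. Instead we sample *vertices* at rate about $1/\sqrt\tau$. The set $X^*$ still cuts no arc between sampled vertices, and the sample turns out to have small width.

Unsampled vertices need a different argument, because $X^*$ does cut some of their arcs. Here we use (1): a vertex of $X^*$ cannot send much more capacity out of $X^*$ than it receives from within. We estimate both quantities from the sample. This ties each vertex to a few chains of reference nodes, which we call markers.

### 4.2 The algorithm

Let $K=k^2\log^6n$. Let $\beta$ be the least power of two that is at least $(k\log n)^{C_0}$, where $C_0$ is a large constant. If $\beta>n$, we use Section 3. The notation $O^*$ hides factors $(k\log n)^{O(1)}$ whose exponents do not depend on $C_0$, so every $O^*(1)$ quantity below is at most $\sqrt\beta$.

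At a level with $\tau\ge1/2$, let $\Delta$ be the power of two in $[\beta\sqrt\tau,2\beta\sqrt\tau)$, and put
$$g=\beta^7\Delta,\qquad W=\beta^{13}\Delta,\qquad \lambda=\beta^{11}.$$
Note that $W/g=\beta^6$ and $\sqrt{gW}=\beta^{10}\Delta$, and that $W$ halves at each level.

At these levels nothing is contracted. The nodes are the single vertices and $O(n\log n)$ empty nodes called *markers*, among them $\bot$. The markers are partitioned into at most $K$ chains. Every hard arc has a marker as an end, and each vertex meets $O(K)$ hard arcs.

The *state* of an admissible set is the set of markers in it. There are $n^{O(K)}$ states. Given a state, let $F_1$ be the nodes reachable from it, and let $F_0$ be the nodes that reach a marker outside it. The remaining nodes are vertices; they form the *undecided* set $U$. The admissible sets with this state are exactly the unions of $F_1$ with a subset of $U$. Hence, for such a set $Y$, equation (3) gives
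$$\mu_Y(u)=c(u,\bar Y)-c(Y,u)\qquad(u\in U).\tag{7}$$

In critical windows we maintain the invariant that **$|U|\le W$ for every state of the input**. It holds at the root, where $W\ge2n$. After applying Lemma 1, a window performs the following steps.

1. **Orient.** Independently orient each soft edge $uv$ as $u\to v$ with probability $c(u,v)$, and as $v\to u$ otherwise. Let $c'$ be the indicator of this orientation on pairs of vertices. Let $c'=c$ on all other pairs.

2. **Sample.** Put each vertex in $Q$ independently with probability $1/\Delta$. A vertex $u$ gives a *score* to each arc between itself and a node $y$, in either direction. A hard arc scores $\infty$. Any other arc scores $\lfloor c'/\Delta\rfloor$ if $y$ is a marker, $c'$ if $y\in Q$, and $0$ otherwise. Let $\mathrm{in}_Z(u)$ be the total score of the arcs from $Z$ to $u$. Let $\mathrm{out}_Z(u)$ be the total score of the arcs from $u$ to $\bar Z$.

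3. **Build a digraph $\Gamma$.** Include all hard arcs, and all arcs given a positive score by a vertex of $Q$. In addition, for every node $u$ and every power of two $h\in[1,\Delta^2]$, activate $(u,h)$ with probability $h/\Delta^2$. If it is activated, include each arc into or out of $u$ with probability $\min\{1,c'/h\}$. All these choices are independent.

4. **Add markers.** Put each vertex of $Q$ in $Q'$ independently with probability $\beta^{-12}$. Create a marker for each vertex of $Q'$, identified with that vertex for the purpose of reachability in $\Gamma$. Partition all markers into chains of $\Gamma$ greedily, each time covering as many uncovered markers as possible. Discard the window if this needs more than $K$ chains. Record $\Gamma$-reachability among markers with $O(K)$ hard arcs out of each marker.

5. **Attach vertices.** For a vertex $u$ and a marker $x$, apply two rules.
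   - Let $Z$ be the nodes that do not reach $x$ in $\Gamma$. Add the hard arc $u\to x$ if $\mathrm{in}_Z(u)\le\lambda$ and $\mathrm{out}_Z(u)>10\lambda$.
   - Let $Z$ be the nodes reachable from $x$ in $\Gamma$. Add the hard arc $x\to u$ if $\mathrm{out}_Z(u)\le\lambda$ and $\mathrm{in}_Z(u)>10\lambda$.

   Among the old and new arcs between $u$ and a chain, keep the outgoing arc with the highest head and the incoming arc with the lowest tail. Also keep $\bot\to u$.

6. **Assign edges.** Assign every soft edge whose ends are joined by a hard path. Discard the window if more than $\beta nW$ soft edges remain.

Each greedy step is a longest-path computation in the condensation of $\Gamma$. If the markers have width $\omega$, the usual set cover bound gives $O(\omega\log n)$ chains [6, 16]. Two graph searches per chain find, for every node, the highest marker it reaches and the lowest marker reaching it. The rules in Step 5 are monotone along a chain, so the arcs to be kept are found by sorting. All six steps thus take time $O^*(1)$ times the input size.

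### 4.3 Analysis

Fix a critical window whose input satisfies the invariant. Unless we say otherwise, states and admissibility refer to the input. We call a set *stable* if it is closed in $\Gamma$ and omits $\bot$. A marker is counted as a member of $X^*$ exactly when the vertex it was created from is a member.

**Lemma 9.** *With probability $1-O(1/\beta)$, the set $X^*$ is admissible in the output.*

*Proof.* An arc that is not hard enters $\Gamma$ with probability $O(c\log n/\Delta^2)$. Since $c(X^*,\bar X^*)\le\tau\le\Delta^2/\beta^2$, the set $X^*$ is stable with probability $1-O(\log n/\beta^2)$. Assume that it is. Then Step 4 is safe.

Suppose that Step 5 adds $u\to x$ with $u\in X^*$ and $x\notin X^*$. The set $Z$ used by the rule contains $X^*$, so $\mathrm{in}_{X^*}(u)\le\lambda$ and $\mathrm{out}_{X^*}(u)>10\lambda$. The first score is finite and $u\in X^*$, so $u$ is undecided in the state of $X^*$.

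Apart from $O(K)$ rounding errors, these two scores have means $c(X^*,u)/\Delta$ and $c(u,\bar X^*)/\Delta$. Chernoff bounds, which hold whp for all $u$, give $c(X^*,u)\le3\lambda\Delta$ and $c(u,\bar X^*)\ge4\lambda\Delta$. By (7), $\mu_{X^*}(u)\ge\lambda\Delta$. This contradicts (1), because Lemma 2 and (2) give
$$|w(u)-w^\circ(u)|=O(n\delta)=O(\sqrt{k\tau})<\lambda\Delta .$$
The other rule is symmetric. ∎

It remains to show that the output is small. First, the orientation loses little information.

**Lemma 10.** *Whp, every admissible $Y$ and every vertex $u$ undecided in its state satisfy*
$$\sigma(Y)\le2c'(Y,\bar Y)+O(gW),\qquad |\mu_Y(u)|\le2c'(Y,u)+2c'(u,\bar Y)+O(g).$$

*Proof.* Take a union bound over states and vertices $u\in U$. By Chernoff's bound, each of $c(F_1,F_0)$, $c(F_1,u)$ and $c(u,F_0)$ is at most twice its $c'$-value plus $g$. By Hoeffding's bound, $|c(u,U)-c'(u,U)|=O^*(\sqrt W)\le g$.

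Let $Y'=Y\cap U$. The quantity $c(u,U\setminus Y')-c(Y',u)$ equals $c(u,U)$ minus the number of soft edges between $u$ and $Y'$. The quantity $c(Y',U\setminus Y')$ equals $\sum_{v\in Y'}c(v,U)$ minus the number of soft edges inside $Y'$. Both identities also hold for $c'$. Replacing $c$ by $c'$ therefore changes these quantities by at most $g$ and $gW$, respectively. Now use (3) and (7). ∎

Next we approximate all stable sets by members of a small family. Given a state and a set $J\subseteq U$ with $|J|\le\beta^6$, let
$$Y_0=F_1\cup\{u\in U:\ c'(F_1,u)\ge g\ \text{ or }\ c'(J,u)\ge1\}.$$
Say that $u\in U$ *leaks* if $c'(u,\bar Y_0)\ge2g$, and let $\Lambda$ be the set of leaking vertices in $Y_0$. The associated *template* is the admissible set
$$Y=Y_0\setminus\{u\in\Lambda:\ c'(u,F_0)>c'(F_1,u)\}.$$
There are $\exp(O^*(\beta^6))$ choices of a state and $J$, and these definitions do not involve $Q$.

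We use the following *sampling estimate*, which is a Chernoff bound followed by a union bound. Fix $\exp(O^*(\beta^6))$ sets $A$ before $Q$ is drawn. Then whp, for all of them and all vertices $u$:

- $|A\cap Q|$ approximates $|A\cap V|/\Delta$;
- the total score from $u$ to $A$, if finite, approximates $c'(u,A)/\Delta$, and likewise in the other direction.

Each approximation is within a factor of $2$ and an additive $O^*(\beta^6)$. We apply the estimate only to sets built from $O^*(1)$ choices of a state and $J$.

**Lemma 11.** *Whp, every stable set $Z$ has a template $Y$ with the same state such that $c'(Y,\bar Y)=O(gW)$, $\sigma(Y)=O(gW)$, and $Y$ and $Z$ differ on only $O^*(\beta^{10})$ vertices of $Q$.*

*Proof.* For a state and $u\in U$, put $j_u=\min\{c'(F_1,u),c'(u,F_0)\}$. We first show that whp the state of every stable set satisfies
$$c'(F_1,F_0)+\sum_{u\in U}j_u\le gW.\tag{8}$$
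Suppose $j_u\ge1$, and let $h$ be the largest power of two not exceeding $\min\{j_u,\Delta^2\}$. The trial $(u,h)$ creates a path from $F_1$ through $u$ to $F_0$ with probability at least
$$(h/\Delta^2)(1-e^{-j_u/h})^2\ge1-e^{-\Omega(j_u/\Delta^2)}.$$
The trials $(v,\Delta^2)$ with $v\in F_1$ create a direct arc with probability at least $1-e^{-c'(F_1,F_0)/\Delta^2}$. These trials are independent, and any such path rules out the state. A union bound over states bounds the left side of (8) by $W+O^*(\Delta^2)\le gW$.

Now fix $Z$. Start with $J=\emptyset$. While some $z\in Z\cap Q\cap U$ has $c'(z,U\setminus Y_0)\ge g$, add $z$ to $J$. Each addition enlarges $Y_0\cap U$ by at least $g$, so $|J|\le W/g=\beta^6$. Let $Y$ be the resulting template. Since $g/\Delta=\beta^7$, the sampling estimate has two consequences.

- *$Y_0\cap Q\subseteq Z$.* Indeed $F_1\subseteq Z$, and every other sampled vertex of $Y_0$ receives an arc of $\Gamma$ from $F_1$ or from $J$.
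- *No $z\in Z\cap Q\cap U$ leaks.* We have $c'(z,U\setminus Y_0)<g$ by construction. If $c'(z,F_0)\ge g$, then $\Gamma$ has an arc from $z$ to $F_0$, which is impossible.

It follows that $\Lambda$ misses $Q$, and so $|\Lambda|=O^*(\beta^6\Delta)\le g$.

We bound the cut of $Y$ by charging every cut arc, other than those from $F_1$ to $F_0$, to an undecided end. A vertex $u\in\Lambda$ meets cut capacity at most $j_u+W$. Ignoring arcs that meet $\Lambda$, any other vertex of $Y_0\cap U$ sends out less than $2g$. A vertex of $U\setminus Y_0$ receives less than $g$ from $F_1$. With (8), this gives $c'(Y,\bar Y)=O(gW)$. Lemma 10 then gives $\sigma(Y)=O(gW)$.

Finally, a sampled vertex on which $Y$ and $Z$ differ lies in the set $B$ of non-leaking vertices of $U\setminus Y_0$. Each $u\in B$ has $c'(u,\bar Y)\le2g+|\Lambda|\le3g$. Only $O(\sqrt{gW})$ of these vertices have $c'(Y,u)>\sqrt{gW}$. The others have $|\mu_Y(u)|=O(\sqrt{gW})$ by Lemma 10. Lemma 3 now gives $|B|=O(k\sqrt{gW})$, so $|B\cap Q|=O^*(\beta^{10})$. ∎

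We fix one such template for each stable set, before $Q'$ is drawn. Let $r=\lceil C_1k\log n\rceil$ for a large constant $C_1$.

**Lemma 12.** *Whp the following hold, where $Z$ is any stable set and $Y$ is its template.*

*(a) At most $\lambda\Delta$ vertices have both $\mathrm{in}_Z(u)>\lambda$ and $\mathrm{out}_Z(u)>\lambda$.*

*(b) Let $\ell\ge\lambda$. If both scores of $u$ are at most $\ell$, then $|\mu_Y(u)|=O(\ell\Delta)$. There are $O(k\ell\Delta)$ such vertices.*

*(c) Among any $r$ stable sets, one contains fewer than $\lambda$ vertices of $Q$ that lie in none of the others.*

*Proof.* Replacing $Z$ by $Y$ changes finite scores by $O^*(\beta^{10})$ and preserves infinite scores.

(a) Such a vertex has $c'(u,\bar Y)\ge\lambda\Delta/4$ if $u\in Y$, and $c'(Y,u)\ge\lambda\Delta/4$ otherwise. There are therefore $O(gW/(\lambda\Delta))\le\lambda\Delta$ of them.

(b) Both scores are finite, so $u$ is undecided. Apply the sampling estimate, Lemma 10 and Lemma 3.

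(c) Suppose not, and let $Y_1,\dots,Y_r$ be the templates. Put $X_0=\bigcup_{i<j}(Y_i\cap Y_j)$ and $A_i=Y_i\setminus X_0$. Each $A_i$ contains at least $\lambda/2$ vertices of $Q$, and hence $\Omega(\lambda\Delta)$ vertices.

The union of $X_0$ with any subfamily of the $A_i$ is formed from the $Y_i$ by unions and intersections. It is therefore admissible, and every arc leaving it leaves some $Y_i$. By Lemma 10 its slack is $O(rgW)$. Lemma 4 gives $r=O((k+\sqrt{kr}/\beta)\log n)$, which is false for large $C_1$. ∎

**Lemma 13.** *Whp, Step 4 increases the width of the markers by at most $O(r^2\log n)$.*

*Proof.* It suffices to bound an antichain $A\subseteq Q'$ in which no vertex is strongly connected in $\Gamma$ to an old marker. In particular, no vertex of $A$ reaches $\bot$.

For a set $H\subseteq Q$ that does not reach $\bot$, let $Z_H$ be the set reachable from it, and let $Y_H$ be the template of $Z_H$. For a large constant $C_2$, define
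$$B_H=\{u\in Q:\ |\mu_{Y_H}(u)|\le C_2\lambda\Delta\}.$$
Lemma 3 and the sampling estimate give $|B_H|=O(k\lambda)\le\beta^{12}$. So whp $|B_H\cap Q'|=O(r\log n)$ for all $H$ with $|H|<r$.

Let $H$ be any $r$-subset of $A$. By Lemma 12(c), some $q\in H$ is such that $Z_H\setminus Z_{H-q}$ has fewer than $\lambda$ vertices of $Q$. Since $q\in Q$, every arc that it scores is in $\Gamma$. Thus $\mathrm{out}_{Z_H}(q)=0$.

A node contributing to $\mathrm{in}_{Z_H}(q)$ reaches $q$. As $H$ is an antichain, this node lies outside $Z_{H-q}$ and is strongly connected to $q$. It is therefore not an old marker, and $\mathrm{in}_{Z_H}(q)<\lambda$. Lemma 12(b) gives $|\mu_{Y_H}(q)|=O(\lambda\Delta)$.

The templates $Y_H$ and $Y_{H-q}$ differ on at most $2\lambda$ sampled vertices, and hence on $O(\lambda\Delta)$ vertices. The two margins of $q$ differ by no more than this, so $q\in B_{H-q}$.

Thus every $r$-subset $H$ of $A$ has an element $q\in B_{H-q}$. For a uniformly random $r$-subset, this has probability $O(r^2\log n)/(|A|-r+1)$. Hence $|A|=O(r^2\log n)$. ∎

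Over $O(\log n)$ levels, the width of the markers stays $O(k^2\log^4n)$. So whp Step 4 discards no critical window. The next lemma restores the invariant.

**Lemma 14.** *Whp, every state of the output has at most $W/2$ undecided vertices.*

*Proof.* Fix a state of the output. On chain $j$, let $y_j$ be the highest marker in the state and $x_j$ the lowest marker outside it, omitting either if it does not exist. Let $Z_j^-$ be the nodes reachable from $y_j$ in $\Gamma$, and let $Z_j^+$ be the nodes that do not reach $x_j$. These sets are stable, as are $Z^-=\bigcup_jZ_j^-$ and $Z^+=\bigcap_jZ_j^+$.

The set $Z^+\setminus Z^-$ contains no old marker and no vertex of $Q'$. Given $\Gamma$, it is determined by at most $2K$ nodes. A union bound over these choices shows that whp it contains $O^*(\beta^{12})$ vertices of $Q$.

Set aside the at most $2K\lambda\Delta$ vertices covered by Lemma 12(a) for some $Z_j^\pm$. Let $u$ be any other undecided vertex. Neither $u\to x_j$ nor $y_j\to u$ qualified in Step 5. Hence $\mathrm{out}_{Z_j^+}(u)\le10\lambda$ and $\mathrm{in}_{Z_j^-}(u)\le10\lambda$ for every $j$. It follows that
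$$\mathrm{in}_{Z^-}(u)\le10K\lambda,\qquad \mathrm{out}_{Z^-}(u)\le10K\lambda+O^*(\beta^{12}).$$
By Lemma 12(b), the total number of undecided vertices is $O^*(\beta^{12}\Delta)\le W/2$. ∎

**Lemma 15.** *Step 6 discards a critical window with probability $O^*(1/\beta)$.*

*Proof.* Call an oriented soft edge $(u,v)$ *covered* if there is an oriented soft edge $(u',v')$ with both ends in $Q\setminus\{u,v\}$, such that the input has hard paths from $u$ to $u'$ and from $v'$ to $v$. These paths contain markers $x$ and $x'$, and $x$ reaches $x'$ in $\Gamma$. So every covered edge is assigned in Step 6.

Let $\omega$ be the width of $Q$ under the input hard arcs. The nodes reachable from an antichain of size at least two form an admissible set. Each member of the antichain is either undecided in that state or strongly connected to a marker. By the invariant and a union bound over states, whp $\omega=O^*(W/\Delta)$.

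Partition $Q$ into $\omega$ chains, and number each chain from high to low. Among the edges from chain $P$ to chain $P'$ whose end positions have a given sum, all but one are covered. So $Q$ spans at most $2\omega|Q|$ uncovered edges.

Whether $(u,v)$ is covered is independent of whether $u$ and $v$ belong to $Q$. The expected number of uncovered edges in the whole instance is therefore at most $\Delta^2\,\mathbb E[2\omega|Q|]=O^*(nW)$. Markov's inequality finishes the proof. ∎

**The last levels.** When $\tau$ first falls below $1/2$, we remove the markers. Let $W$ have its value at the preceding level, so that $W=\beta^{O(1)}$. By Lemma 14 and the observation about antichains in the last proof, the critical instance has width at most $W+K$. We contract strongly connected components, compute a minimum chain partition, and discard any instance of larger width.

One search per chain gives each node an arc to the highest other node that it reaches on that chain, among those that are nonempty or equal to $\bot$. We then delete the other empty nodes. This preserves the admissible vertex sets. From here on we use Section 3 without the limit on chains. Widths never increase, and the first paragraph of the proof of Lemma 5 still applies.

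**Running Time.** A window with $\tau\ge1/2$ has an input of size $O^*(\beta nW)=n\sqrt\tau\,\beta^{O(1)}$, and its level has $O(\sqrt{M/\tau})$ windows. The level therefore has total size $n\sqrt M\,\beta^{O(1)}$. The same bound covers the removal of markers. By Lemmas 6 and 8, each later level has expected total size $n^{1+o(1)}\sqrt M\,\beta^{O(1)}$. The test thus takes expected time $n^{2+o(1)}k^{O(1)}$. This also holds when $\beta>n$ and Section 3 is used throughout.

The correct core satisfies $M\ge e(X^*)\ge d^2\ge(m/n)^2$. We may skip smaller cores, so $k\le(n^2/m)^2$. Each of the $O(\log n)$ critical windows fails with probability $O(1/\log^2n)$. We have proved the main result.

**Theorem 2.** *A densest set of an unweighted directed graph can be found with high probability in time $n^{2+o(1)}(n^2/m)^{O(1)}$. In particular, the time is $m^{1+o(1)}$ whenever $m\ge n^{2-o(1)}$.*

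## 5 Conclusion

On dense unweighted graphs, all $O(n^2)$ ratios in Charikar's formulation can be handled together in almost the time needed for one. Our proofs use the absence of weights and parallel edges. For example, Lemma 4 bounds the edges inside a set by the square of its size, and Lemma 8 needs integer edge counts. We make no claim for weighted graphs. It remains open whether time $n^{2+o(1)}$ is possible at every density, and whether the bound for dense graphs can be achieved deterministically.

## References

1. V. Beresnevich, V. Bernik and F. Götze. Integral polynomials with small discriminants and resultants. *Advances in Mathematics*, 298:393–412 (2016).
2. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS* (2023).
3. M. Cáceres. Minimum chain cover in almost linear time. *Proc. ICALP* (2023). arXiv:2305.02166.
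4. M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *Proc. APPROX* (2000).
5. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS*, 612–623 (2022).
6. S. Felsner, V. Raghavan and J. Spinrad. Recognition algorithms for orders of small width and graphs of small Dilworth number. *Order*, 20(4):351–364 (2003).
7. A. V. Goldberg. Finding a maximum density subgraph. Technical report, University of California, Berkeley (1984).
8. G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers.* Oxford University Press.
9. R. Kannan and V. Vinay. Analyzing the structure of large graphs. Manuscript (1999).
10. D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2) (1995).
11. D. R. Karger and M. S. Levine. Random sampling in residual graphs. *Proc. STOC* (2002).
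12. D. R. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 43(4) (1996).
13. S. Khuller and B. Saha. On finding dense subgraphs. *Proc. ICALP* (2009).
14. D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41 (1982).
15. C. Ma, Y. Fang, R. Cheng, L. V. S. Lakshmanan, W. Zhang and X. Lin. Efficient algorithms for densest subgraph discovery on large directed graphs. *Proc. SIGMOD* (2020).
16. V. Mäkinen, A. I. Tomescu, A. Kuosmanen, T. Paavilainen, T. Gagie and R. Chikhi. Sparse dynamic programming on DAGs with small width. *ACM Transactions on Algorithms*, 15(2) (2019).
17. S. Mitrović and T. Pan. Sparsification framework for directed densest subgraph. arXiv:2610.00846 (2026).
18. J.-C. Picard and M. Queyranne. On the structure of all minimum cuts in a network and applications. *Mathematical Programming Study*, 13 (1980).
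19. S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. *Proc. STOC* (2020).
20. Y. Zhou, L. Liang and Y. Fang. Efficient and scalable directed densest subgraph discovery. *Proc. SIGMOD* (2026). doi:10.1145/3769785.
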